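\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Real}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textsc{\large On the converse to R\'enyi entropy convergence of maxima:\\ sharp exceptional windows for large shape parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.4in}

\noindent{\bf Abstract:}
We ask whether convergence of one R\'enyi entropy of order $\beta>1$ of quantile-normalized maxima, to the entropy of a Weibull or Fr\'echet law of shape $\alpha$, forces attraction to that law. The parent density is assumed to be in $L^\beta$ and eventually positive and nonincreasing, with a lower bound on the hazard rate in the Fr\'echet case. For large $\alpha$ the answer is yes, except in narrow windows at an explicit sequence $\alpha_k\to\infty$. There we construct smooth laws which have the right limiting entropy and belong to no max domain of attraction. The windows have relative width asymptotic to $\pi^2\beta(\beta-1)/(32\log^2\alpha_k)$, and we locate both ends up to an error of smaller order.

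\vspace{0.2in}\noindent{\bf Keywords:} R\'enyi entropy, Max domain of attraction, Max semistable laws, Mercerian theorems.

\vspace{0.2in}\noindent{\bf MSC 2020 classification:} 60G70, 94A17, 40E05

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent random variables with distribution function (df) $F$, and put $M_n=\max(X_1,\ldots,X_n)$. One writes $F\in\D(G)$, and says that $F$ lies in the max domain of attraction of the nondegenerate df $G$, when $F^n(a_nx+b_n)\to G(x)$ weakly for some $a_n>0$ and $b_n\in\Real$. Up to location and scale, $G$ is then one of
\begin{align*}
\text{the Fr\'echet law:}\quad&\Phi_\alpha(x)=\exp(-x^{-\alpha}),&&x>0;\\
\text{the Weibull law:}\quad&\Psi_\alpha(x)=\exp(-|x|^{\alpha}),&&x<0;\\
\text{the Gumbel law:}\quad&\Lambda(x)=\exp(-e^{-x}),&&x\in\Real,
\end{align*}
where $\alpha>0$; see Resnick (1987). Their densities are denoted by $\phi_\alpha$, $\psi_\alpha$ and $\lambda$. We write $r(F)$ for the right endpoint of $F$, $F^{\leftarrow}$ for its quantile function, and $\overline F=1-F$.

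For $\beta>1$, the R\'enyi entropy of a density $f$ is
\[
H_\beta(f)=\frac1{1-\beta}\log\int_\Real f(x)^\beta\,dx .
\]
If $F$ has density $f$ and $g_n$ is the density of $(M_n-b_n)/a_n$, then
\begin{equation}\label{scale}
H_\beta(g_n)=H_\beta(nF^{n-1}f)-\log a_n .
\end{equation}

For standardized sums, convergence of the Shannon entropy to the Gaussian value implies the central limit theorem, because the normal law maximizes entropy at fixed variance; see Barron (1986). For maxima, the results known to us go from a condition on the tail to convergence of densities or entropies. De Haan and Resnick (1982) obtain $L^p$ convergence of $g_n$ under the von Mises conditions, and Sweeting (1985) shows that these conditions characterize locally uniform convergence. Saeb (2014a) proves that $H_\beta(g_n)$ tends to the entropy of $G$ when $F\in\D(G)$, $f\in L^\beta$, and $f$ is positive and decreasing near $r(F)$. Saeb (2014b) studies rates. Ravi and Saeb (2014) and Saeb (2024) treat the Shannon entropy, and Johnson (2020) treats relative entropy. In the other direction, Baratpour et al.\ (2008) recover a law, up to location, from the exact R\'enyi entropies of its unnormalized order statistics. We know of no earlier converse to the limit theorem.

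This article examines how far the theorem of Saeb (2014a) can be improved to an equivalence. By (\ref{scale}), the question has content only if $a_n$ is tied to $F$, so we use the quantile constants of that paper. The problem is then a nonlinear relative of the Mercerian theorems of Drasin and Shea (1976) and Jordan (1974); see Bingham et al.\ (1987, Chapter 5). For Weibull and Fr\'echet limits with large $\alpha$, and in the class of densities specified below, we show that the converse holds for most $\alpha$ and fails on infinitely many intervals. We also find the position and the asymptotic width of these intervals. The counterexamples are max semistable in the sense of Grinevich (1992) and Pancheva (1992).

Section 2 states the theorem and Section 3 proves it. Appendix A contains entropy computations, and Appendix B lists the known results that we use.

\section{Main Result}

Fix $\beta>1$. We treat two cases together, indexed by a sign $\sigma$. Let $\F_\sigma$ be the class of dfs $F$ with a density $f$ that is positive and nonincreasing in a left neighbourhood of $r(F)$, has $\int f^\beta<\infty$, and satisfies the requirement of the relevant case.

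\smallskip
\noindent\emph{Weibull case, $\sigma=1$.} We require $r(F)<\infty$. We put $G_\alpha=\Psi_\alpha$, $g=\psi_\alpha$,
\[
a_n=r(F)-F^{\leftarrow}(1-1/n),\qquad b_n=r(F).
\]
\emph{Fr\'echet case, $\sigma=-1$.} We require $r(F)=\infty$ and
\begin{equation}\label{hazard}
\liminf_{x\to\infty}xf(x)/\overline F(x)\ge1 .
\end{equation}
We put $G_\alpha=\Phi_\alpha$, $g=\phi_\alpha$, $a_n=F^{\leftarrow}(1-1/n)$ and $b_n=0$.
\smallskip

The exceptional parameters come from the function
\[
Z(\theta)=\frac{i\sigma\,\Gamma(\beta)\,\beta^{-i\theta}}{\theta\,\Gamma(\beta-i\theta)},\qquad\theta\ge1 .
\]
Let $\theta_1<\theta_2<\cdots$ be the points at which $Z$ is real and positive, and put $\alpha_k=Z(\theta_k)$. By Theorem \ref{stirling}, a continuous branch $R=\log Z$ satisfies
\begin{equation}\label{Rprime}
R'(\theta)=\frac\pi2+i\log\frac\theta\beta+O(1/\theta),\qquad R''(\theta)=O(1/\theta).
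\end{equation}
For large $k$, $\im R$ increases by $2\pi$ between $\theta_k$ and $\theta_{k+1}$. Hence
\begin{equation}\label{spacing}
\log\alpha_k\sim\frac{\pi\theta_k}2\sim\frac{\pi^2k}{\log k},\qquad
\log\frac{\alpha_{k+1}}{\alpha_k}\sim\frac{\pi^2}{\log\log\alpha_k}.
\end{equation}
Given $\alpha$, let $k$ be an index that minimizes $|\log(\alpha/\alpha_k)|$, and define
\[
\kappa(\alpha)=(\log\alpha)^2\log\frac{\alpha}{\alpha_k},\qquad c_\beta=\frac{\pi^2\beta(\beta-1)}{32}.
\]

\begin{thm}\label{main}
Let $\beta>1$, $\sigma=\pm1$ and $0<\epsilon<c_\beta/2$. There is $\alpha^*=\alpha^*(\beta,\epsilon)$ such that the following statements hold for every $\alpha\ge\alpha^*$.
\begin{itemize}
\item[(a)] If $\kappa(\alpha)\le-\epsilon$ or $\kappa(\alpha)\ge c_\beta+\epsilon$, then for every $F\in\F_\sigma$,
\[
\lim_{n\to\infty}H_\beta(g_n)=H_\beta(g)\quad\text{if and only if}\quad F\in\D(G_\alpha).
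\]
\item[(b)] If $\epsilon\le\kappa(\alpha)\le c_\beta-\epsilon$, then there is $F\in\F_\sigma$ which belongs to no max domain of attraction and satisfies
\[
H_\beta(g_n)=H_\beta(g)+O(1/n).
\]
This $F$ is carried by an open half-line, on which its density is positive and $C^\infty$. If $1-1/n$ is replaced by $e^{-1/n}$ in the definition of $a_n$, then $H_\beta(g_n)=H_\beta(g)$ for every $n\ge1$.
\end{itemize}
\end{thm}

\begin{rem}
By (b), the set of $\alpha$ for which the converse fails contains intervals of length comparable to $\alpha_k/\log^2\alpha_k$, and these lengths tend to infinity. By (a) and (\ref{spacing}), its part above $\alpha^*$ is covered by intervals whose total logarithmic measure $\int d\alpha/\alpha$ is finite.
\end{rem}

\begin{rem}
In the Weibull case we assume nothing about $f$ beyond the hypotheses of Saeb (2014a). In the Fr\'echet case, (\ref{hazard}) follows from those hypotheses when $F\in\D(\Phi_\alpha)$ and $\alpha\ge1$, by Theorem \ref{vonmises}. Without (\ref{hazard}) the converse fails for every large $\alpha$. In the Gumbel case it fails for every $\beta\ge2$. Both facts are elementary; see Lemma \ref{twins}. We do not decide the converse for $\alpha<\alpha^*$, at the edges of the windows, or in the Gumbel case with $1<\beta<2$.
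\end{rem}

The proof reduces the problem to a nonlinear convolution equation for the reciprocal of the von Mises ratio. The linearized equation nearly admits an oscillation of frequency $\theta_k$ when $\alpha$ is close to $\alpha_k$. The cubic terms show that an oscillation of amplitude $a$ requires $\log(\alpha/\alpha_k)\approx\beta(\beta-1)a^2/8$. Monotonicity of the density restricts $a$ to at most about $1/\theta_k$, and this gives the constant $c_\beta$.

\section{Proofs}

Throughout, we write
\[
p=\beta-1,\quad\gamma=1/\alpha,\quad s=\beta-\sigma p\gamma,\quad L=\log\alpha,\quad\Delta=\log(\alpha/\alpha_k),\quad b=\beta(\beta-1)/8 .
\]
Thus $c_\beta=\pi^2b/4$. By Lemma \ref{values}, $I_\alpha:=\int g^\beta=\gamma^{-p}\Gamma(s)\beta^{-s}$.

\begin{defn}
Let $\alpha\ge1$. An \emph{$\alpha$-profile} is a measurable function $\ell:\Real\to(0,1]$ with $\inf\ell>0$ such that
\begin{equation}\label{mono}
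x\mapsto\log\ell(x)+x-\sigma\int_0^x\ell\quad\text{is nondecreasing,}
\end{equation}
and
\begin{equation}\label{profile}
\int_\Real\lambda(z)^\beta\,\ell(x+z)^{-p}\exp\Big\{\sigma p\int_x^{x+z}\ell\Big\}\,dz=I_\alpha\quad\text{for all }x\in\Real .
\end{equation}
\end{defn}

The constant $\gamma$ is an $\alpha$-profile. Part (i) of the next lemma is the result of Saeb (2014a); we include its short proof for completeness.

\begin{lem}\label{reduction}
Let $\alpha\ge1$ and $F\in\F_\sigma$.
\begin{itemize}
\item[(i)] If $F\in\D(G_\alpha)$, then $H_\beta(g_n)\to H_\beta(g)$.
\item[(ii)] If $H_\beta(g_n)\to H_\beta(g)$ and the constant $\gamma$ is the only $\alpha$-profile, then $F\in\D(G_\alpha)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $V=F^{\leftarrow}\circ\Lambda$. Then $M_n$ has the law of $V(U+\log n)$, where $U$ has df $\Lambda$. Put $W=r(F)-V$ if $\sigma=1$, and $W=V$ if $\sigma=-1$. On some half-line $[x_0,\infty)$ the function $W$ is positive and locally Lipschitz, and we define
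\[
\ell=\frac{\lambda}{f(V)\,W},\qquad\text{so that }V'=\ell W\text{ and }W'=-\sigma\ell W\text{ a.e.}
\]
Since $\lambda\sim1-\Lambda$ at infinity, $\ell\sim\overline F(V)/(f(V)W)$. Therefore $\limsup\ell\le1$. For $\sigma=-1$ this is (\ref{hazard}), and for $\sigma=1$ it follows from $\overline F(x)\le(r(F)-x)f(x)$. Take $x_0$ so large that $p\ell\le p+\frac12<\beta$ on $[x_0,\infty)$. Monotonicity of $f$ says that
\begin{equation}\label{mono0}
\log\ell(x)+x+e^{-x}-\sigma\int_{x_0}^x\ell\quad\text{is nondecreasing on }[x_0,\infty).
\end{equation}

We have $a_n=W(\log n+O(1/n))\sim W(\log n)$, so $a_n$ grows at most polynomially. In $\int g_n^\beta=a_n^p\int(nF^{n-1}f)^\beta$, the range below $V(x_0)$ therefore contributes at most
\[
a_n^p\,n^\beta\Lambda(x_0)^{\beta(n-1)}\int f^\beta\to0 .
\]
Above $V(x_0)$, the density of $M_n$ at $V(x)$ equals $\lambda(x-\log n)/V'(x)$. A change of variables gives, for every sufficiently large fixed $x_0$,
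\begin{equation}\label{It}
\begin{split}
\int g_n^\beta&=(1+o(1))\,I(\log n)+o(1),\\
I(t)&=\int_{x_0-t}^\infty\lambda(z)^\beta\,\ell(t+z)^{-p}\exp\Big\{\sigma p\int_t^{t+z}\ell\Big\}\,dz .
\end{split}
\end{equation}
If $\ell$ is bounded below on $[x_0,\infty)$, the integrand is dominated by a multiple of the integrable function $\lambda(z)^\beta e^{(p+1/2)|z|}$.

(i) By Theorem \ref{vonmises}, $\ell\to\gamma$. Dominated convergence gives $I(t)\to I_\alpha$.

(ii) Now $I(\log n)\to I_\alpha$. By (\ref{mono0}), $\ell(x')\le C\ell(x)$ when $x_0\le x'\le x\le x'+2$. Keeping only $z\in[-1,0]$ in (\ref{It}), we get $I(\log n)\ge c\,\ell(x)^{-p}$ for $x\in[\log n,\log n+1]$. So $\liminf\ell>0$, and we may enlarge $x_0$ to make $\ell$ bounded below.

Let $t_j\to\infty$. Since $\log\ell(x)+Cx$ is nondecreasing for some $C$, Helly's theorem gives a subsequence along which $\ell(t_j+\cdot)$ converges pointwise to a function $\ell_*$. This function is bounded away from zero, is at most $1$, and satisfies (\ref{mono}). For fixed $x$, choose integers $n_j$ with $\log n_j-t_j\to x$. Substitute $z'=z+\log n_j-t_j$ in $I(\log n_j)$ and use dominated convergence. This gives (\ref{profile}) for $\ell_*$, so $\ell_*\equiv\gamma$.

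It follows that $\int_t^{t+x}\ell\to\gamma x$ as $t\to\infty$, for each $x$. Hence $(M_n-b_n)/a_n$, which has the law of $-\sigma W(U+\log n)/a_n$, converges in law to $-\sigma e^{-\sigma\gamma U}$. The df of this variable is $G_\alpha$.
\end{proof}

From now on $\alpha$ is large. The constants $c,C$ and those implied by $O(\cdot)$ depend only on $\beta$ and $\epsilon$. The symbol $o(\cdot)$ refers to $\alpha\to\infty$ and is uniform in all other variables, including the profile. We write $\|\cdot\|$ for the supremum norm and for the corresponding operator norm. By (\ref{spacing}),
\begin{equation}\label{thetaL}
\theta_k\sim2L/\pi,\qquad|\Delta|\le C/\log L .
\end{equation}

For a kernel $\varphi$, put
\[
(\varphi\star h)(x)=\int\varphi(z)h(x+z)\,dz,\qquad\widehat\varphi(w)=\int\varphi(z)e^{wz}\,dz .
\]
We call $h\mapsto\varphi\star h$ the operator with \emph{symbol} $\xi\mapsto\widehat\varphi(i\xi)$. Theorem \ref{carlson} bounds its norm in terms of the symbol.

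Let $K(z)=\lambda(z)^\beta e^{\sigma p\gamma z}/(\Gamma(s)\beta^{-s})$. This is a probability density with $K(z)\le Ce^{-|z|}$, and by Lemma \ref{values},
\[
\widehat K(w)=\Gamma(s-w)\beta^w/\Gamma(s).
\]
Write $\ell=\gamma(1+y)$ and $\mu(x)=\exp\{\sigma p\gamma\int_0^xy\}$. Then (\ref{profile}) becomes
\begin{equation}\label{Keq}
K\star\big(\mu\,(1+y)^{-p}\big)=\mu .
\end{equation}

The second half of the next proof is the smoothing argument of Tauberian remainder theory, which goes back to Freud and Ganelius; see Korevaar (2004, Chapter VII).

\begin{lem}\label{apriori}
For large $\alpha$, every $\alpha$-profile satisfies $\|y\|\le C/L$.
\end{lem}

\begin{proof}
Put $\rho=1+y$. By (\ref{mono}), $\log\rho(x)+2x$ is nondecreasing. Multiply (\ref{profile}) by $\gamma^p$. Its right side then lies between two positive constants, and the exponential in the integrand lies between $e^{-p|z|}$ and $e^{p|z|}$. The range $z\in[-1,0]$, where $\rho(x+z)\le e^2\rho(x)$, shows that $\rho\ge c$.

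For an upper bound, use (\ref{profile}) at the point $x+M$. We have $\rho(x+M+z)\ge e^{-4M}\rho(x)$ for $|z|\le M$, so
\[
c\le C\int_{|z|>M}\lambda(z)^\beta e^{p|z|}\,dz+Ce^{4pM}\rho(x)^{-p}.
\]
Taking $M$ to be a large constant gives $\rho\le C$.

Consequently $|\mu(x+z)/\mu(x)-1|\le e^{C\gamma|z|}-1$. By (\ref{Keq}), the bounded function $v=\rho^{-p}-1$ satisfies $\|K\star v\|\le C\gamma$. Also, $v(x)-C_1x$ is nonincreasing for some constant $C_1$.

Let $\Theta=L/4$, and let $\varphi\ge0$ be the Fej\'er kernel with symbol $(1-|\xi|/\Theta)_+$. The function $1/\widehat K(i\xi)$ and its derivative are $O(e^{2|\xi|})$. By Theorem \ref{carlson}, the operator with symbol $\widehat\varphi(i\xi)/\widehat K(i\xi)$ has norm at most $CL^{1/2}\alpha^{1/2}$. Therefore $\|\varphi\star v\|\le CL^{1/2}\alpha^{-1/2}$.

Choose a constant $M$ such that $\varphi$ has mass at most $1/8$ outside $[-M/\Theta,M/\Theta]$, and a point $x$ with $|v(x)|\ge\frac34\|v\|$. If $v(x)\ge0$, then $v\ge\frac34\|v\|-2C_1M/\Theta$ on $[x-2M/\Theta,x]$. At the midpoint of this interval,
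\[
\varphi\star v\ge\tfrac78\cdot\tfrac34\|v\|-\tfrac18\|v\|-2C_1M/\Theta\ge\tfrac12\|v\|-2C_1M/\Theta .
\]
If $v(x)<0$, argue in the same way with $-v$ on $[x,x+2M/\Theta]$. So $\|v\|\le C/L$, and the lemma follows.
\end{proof}

We now separate the linear part of (\ref{Keq}). Put
\[
N(y)=\frac{(1+y)^{-p}-1+py}{p}=\frac\beta2y^2-\frac{\beta(\beta+1)}6y^3+O(y^4).
\]
Let $J(z)=\int_z^\infty K$ for $z>0$, and $J(z)=-\int_{-\infty}^zK$ for $z<0$. Then $K\star\mu-\mu=J\star\mu'$ and $\widehat J(w)=(\widehat K(w)-1)/w$. Since $\mu'=\sigma p\gamma\mu y$, for $\|y\|\le1/2$ equation (\ref{Keq}) is equivalent to
\begin{equation}\label{lin}
(K-\sigma\gamma J)\star(\mu y)=K\star(\mu N(y)).
\end{equation}
The transform of $K-\sigma\gamma J$ is $\widehat KD$, where $D$ is the entire function
\[
D(w)=1+\frac{\sigma\gamma}w\left(\frac{\Gamma(s)\beta^{-w}}{\Gamma(s-w)}-1\right),\qquad D(\bar w)=\overline{D(w)} .
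\]

\begin{lem}\label{symbol}
Let $\alpha$ be large, $w=u+i\xi$ with $|u|\le L^{-3}$, and $\zeta=Z/\alpha$.
\begin{itemize}
\item[(i)] If $|\xi|\le L/4$, then $|D(w)-1|+|D'(w)|\le C\alpha^{-1/2}$.
\item[(ii)] If $|\xi|\ge L$, then $|1/D(w)|+|(1/D)'(w)|\le e^{-|\xi|/3}$.
\item[(iii)] If $L/4\le\xi\le L$, then
\begin{align*}
|D(w)-1+\zeta(\xi)|&\le C(|u|\log L+\alpha^{-1/2})(1+|\zeta(\xi)|),\\
\Big|\frac d{d\xi}\big(D(i\xi)+\zeta(\xi)\big)\Big|&\le C\alpha^{-1/2}(1+|\zeta(\xi)|).
\end{align*}
\item[(iv)] Suppose $|\Delta|\ge L^{-5/2}$, and put $d(\xi)=\min\{1/\log L,\ |\Delta|+||\xi|-\theta_k|\}$. If $|\xi|\le L$, then
\[
|1/D(w)|\le C/d(\xi),\qquad|(1/D)'(i\xi)|\le C\log L/d(\xi)^2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
We use Theorem \ref{stirling} throughout.

(i) The entire function $(D-1)/\gamma$ is $O(e^{2|\xi|})$ on $|\re w|\le1/2$. Cauchy's estimate gives the same bound for its derivative, and $\gamma e^{L/2}=\alpha^{-1/2}$.

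(ii) Write $D=1-\sigma\gamma/w+Q$, with $Q(w)=\sigma\gamma\Gamma(s)\beta^{-w}/(w\Gamma(s-w))$. Since $\pi/2>3/2$, we have $|Q|\ge\gamma e^{3|\xi|/2}\ge e^{|\xi|/2}$. Also $Q'/Q=O(\log|\xi|)$. Thus $|D|\ge|Q|/2$ and $|D'|\le C|Q|\log|\xi|$, which gives (ii).

(iii) If we set $u=0$ and replace $s$ by $\beta$, then $Q$ becomes $-\zeta(\xi)$. The derivatives of $\log Q$ in $u$ and $s$ are $O(\log L)$, and $|s-\beta|=p\gamma$. Hence
\[
-Q(w)/\zeta(\xi)=1+O((|u|+\gamma)\log L).
\]
For $u=0$, the logarithmic derivative of this ratio in $\xi$ is
\[
i(\Gamma'/\Gamma)(s-i\xi)-i(\Gamma'/\Gamma)(\beta-i\xi)=O(\gamma).
\]
Together with $\zeta'=O(|\zeta|\log L)$, this proves both bounds.

(iv) By (i) and symmetry, we may assume $L/4\le\xi\le L$. Suppose that $t=|1-\zeta(\xi)|\le1/2$. Then $R(\xi)-L$ is within $2t$ of $2\pi i\mathbb Z$. On the relevant range, $\im R'\ge1$ and $|\re R'|\le2$. So there is $j$ with $|\xi-\theta_j|\le2t$ and $|L-\log\alpha_j|\le6t$. If $j=k$, then $d(\xi)\le8t$. If $j\ne k$, then $|\log(\alpha_j/\alpha_k)|\le12t$, and (\ref{spacing}) gives $t\ge c/\log L$.

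In every case, including $t>1/2$, we get $|1-\zeta|\ge c\,d(\xi)\ge cL^{-5/2}$. Since $1+|\zeta|\le2+|1-\zeta|$, part (iii) gives $|D(w)|\ge|1-\zeta|/2$ and $|D'(i\xi)|\le C(2+|1-\zeta|)\log L$. This proves (iv).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}-(a).}]
The hypothesis gives $|\Delta|\ge L^{-5/2}$ for large $\alpha$. Suppose that there is an $\alpha$-profile with $S:=\|y\|>0$. We shall prove that
\begin{equation}\label{goal}
\Delta=(b+o(1))S^2\qquad\text{and}\qquad\theta_kS\le1+o(1).
\end{equation}
By (\ref{thetaL}), these imply $0<\kappa(\alpha)\le c_\beta+o(1)$, contrary to the hypothesis. Lemma \ref{reduction} then completes the proof. Recall that $S\le C/L$ by Lemma \ref{apriori}.

\smallskip
\emph{Step 1: inversion of (\ref{lin}).} By Lemma \ref{symbol}, $1/D$ is analytic on $|\re w|\le L^{-3}$ and decays exponentially there. Its $L^1$ norm on each vertical line of this strip is at most $CL^{7/2}$. Fourier inversion and a shift of contour give a kernel $\tau$ with
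\[
\widehat\tau=1/D,\qquad|\tau(z)|\le CL^{7/2}e^{-|z|/L^3}.
\]

Let $\varphi$ be a centred Gaussian density. In the same way, $\widehat\varphi/(\widehat KD)$ is the transform of a kernel bounded by a multiple of $e^{-|z|/L^3}$. Since $\mu(x)\le e^{C\gamma|x|}$ and $C\gamma<L^{-3}$, we may apply this kernel to (\ref{lin}) and use Fubini's theorem. We obtain $\varphi\star(\mu y)=\varphi\star(\tau\star(\mu N(y)))$. Letting the variance of $\varphi$ tend to zero gives $\mu y=\tau\star(\mu N(y))$ almost everywhere. The right side is continuous and $\log(1+y)+2x$ is monotone, so the identity holds everywhere.

Divide by $\mu(x)$ and use $\int|\tau(z)|(e^{C\gamma|z|}-1)\,dz\le C\gamma L^{10}$. This gives
\begin{equation}\label{fixed}
y=\tau\star N(y)+O(\alpha^{-1/2}S^2).
\end{equation}

Put $\delta=L^{-1/10}$. If $|\Delta|\ge\delta^2$, then $d(\xi)\ge\delta^2$. Lemma \ref{symbol} and Theorem \ref{carlson} then give
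\[
\int|\tau|\le C\big(L^{1/2}\delta^{-2}\cdot L^{1/2}\delta^{-4}\log L\big)^{1/2}=CL^{4/5}(\log L)^{1/2}.
\]
By (\ref{fixed}) we get $S=o(S)$, which is impossible. Hence $|\Delta|<\delta^2$.

\smallskip
\emph{Step 2: the frequencies away from $\pm\theta_k$.} Write $\theta=\theta_k$. Fix a real, even, smooth function $\chi$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $P$ and $P_0$ be the operators with symbols $\chi((\xi-\theta)/\delta)$ and $\chi(\xi/\delta)$. Their norms are $O(1)$. Define
\[
A=Py,\qquad B(x)=e^{-i\theta x}A(x),\qquad y_1=y-A-\bar A .
\]
These functions are $O(S)$. The spectrum of $A$ (the support of its distributional Fourier transform) lies within $2\delta$ of $\theta$. In particular, $B$ is smooth and has a bounded derivative.

By (\ref{fixed}), $y_1=TN(y)+o(S^2)$, where $T$ has symbol
\[
m(\xi)=\frac{1-\chi((\xi-\theta)/\delta)-\chi((\xi+\theta)/\delta)}{D(i\xi)} .
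\]
On the support of $m$ we have $d(\xi)\ge\delta$. Therefore
\[
\|T\|\le C\big(L^{1/2}\delta^{-1}\cdot L^{1/2}\delta^{-2}\log L\big)^{1/2}\le L^{2/3},\qquad\text{so}\quad\|T\|S=o(1).
\]

The spectra of $|A|^2$ and $A^2$ lie within $4\delta$ of $0$ and $2\theta$ respectively, and $2\theta-2>L$. By Lemma \ref{symbol}(i),(ii) and Theorem \ref{carlson}, the symbols $\chi(\xi)(m(\xi)-1)$ and $\chi(\xi\mp2\theta)m(\xi)$ define operators of norm $o(1)$. Thus
\[
T\big((A+\bar A)^2\big)=2|A|^2+o(S^2).
\]
Since $N(y)=\frac\beta2(A+\bar A)^2+O(S\|y_1\|+S^3)$, we get $y_1=\beta|A|^2+o(S^2+\|y_1\|)$. This shows first that $\|y_1\|=O(S^2)$, and then that
\begin{equation}\label{shape}
y=A+\bar A+\beta|A|^2+o(S^2).
\end{equation}

It follows that
\[
N(y)=\frac\beta2(A+\bar A)^2+\beta^2|A|^2(A+\bar A)-\frac{\beta(\beta+1)}6(A+\bar A)^3+o(S^3).
\]
Among the monomials in $A$ and $\bar A$ that occur here, $P$ annihilates all but $|A|^2A$. Its coefficient is $\beta^2-\beta(\beta+1)/2=4b$. Hence
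\begin{equation}\label{cubic}
e^{-i\theta x}PN(y)=4b\,P_0(|B|^2B)+o(S^3).
\end{equation}

\smallskip
\emph{Step 3: an equation for $B$.} We have $\zeta(\theta+t)=\exp\{-\Delta+R(\theta+t)-R(\theta)\}$. By (\ref{Rprime}) and Lemma \ref{symbol}(iii), for $|t|\le6\delta$,
\begin{equation}\label{local}
D(i(\theta+t))=1-e^{-\Delta}-R'(\theta)\,t\,(1+q_1(t))+q_2(t).
\end{equation}
Here $|q_2|+|q_2'|\le C\alpha^{-1/2}$, and
\[
1+q_1(t)=\int_0^1\frac{R'(\theta+vt)}{R'(\theta)}\,\zeta(\theta+vt)\,dv ,
\]
so that $|q_1|\le C\delta\log L$ and $|q_1'|\le C\log L$. By Theorem \ref{carlson}, the symbols $q_1(t)\chi(t/(3\delta))$ and $q_2(t)\chi(t/(3\delta))$ define operators of norms $O(\delta\log L)=o(1)$ and $O(\alpha^{-1/2})$.

Apply to (\ref{fixed}) the operator with symbol $D(i\xi)\chi((\xi-\theta)/\delta)$, whose norm is $O(1)$, and multiply by $e^{-i\theta x}$. On the left, the symbol (\ref{local}) acts on $B$, with $t$ acting as $-i\,d/dx$. On the right we use (\ref{cubic}). Put
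\[
\omega=-iR'(\theta),\qquad E=|\Delta|S+S^3,
\]
and note that $\alpha^{-1/2}S=o(E)$. We obtain
\[
\omega\big(B'+o(\|B'\|)\big)=\Delta B-4b\,P_0(|B|^2B)+o(E).
\]
In particular $|\omega|\,\|B'\|=O(E)$, and so $\|B'\|=O(\delta^2S)$.

The kernel of $P_0$ has integral $1$ and first absolute moment $O(1/\delta)$. Hence
\[
P_0(|B|^2B)-|B|^2B=O(\delta^{-1}S^2\|B'\|)=o(S^3).
\]
Also $\omega/|\omega|\to1$, by (\ref{Rprime}). We conclude that
\begin{equation}\label{envelope}
|\omega|\,B'=(\Delta-4b|B|^2)B+o(E).
\end{equation}

\smallskip
\emph{Step 4: proof of (\ref{goal}).} The function $B$ changes by $o(S)$ over intervals of length $O(1/\theta)$. So (\ref{shape}) gives $\|B\|=(\frac12+o(1))S$.

Since $|B|^2$ is bounded and $C^1$ on $\Real$, there is a sequence of points along which it tends to its supremum and its derivative tends to zero. Multiply (\ref{envelope}) by $\bar B$, take real parts, and pass to the limit along this sequence. We get $\Delta-4b\|B\|^2=o(|\Delta|+S^2)$. This is the first half of (\ref{goal}).

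Now take a point at which $|B|=(\frac12+o(1))S$. Within distance $2\pi/\theta$ of it there is a point $x$ with $A(x)=iS/2+o(S)$. By (\ref{shape}),
\[
y(x+t/\theta)=-S\sin t+o(S),\qquad0\le t\le1 .
\]
By (\ref{mono}) and $\ell\le2\gamma$, the function $\log(1+y)$ decreases by at most $(1+2\gamma)t/\theta$ between $x$ and $x+t/\theta$. As $\theta S$ is bounded, we obtain $\theta S\sin t\le t+o(1)$. Let $\alpha\to\infty$ and then $t\to0$. This gives the second half of (\ref{goal}).
\end{proof}

The examples come from periodic profiles. We find them by the Lyapunov--Schmidt splitting familiar from Hopf bifurcation; see Crandall and Rabinowitz (1977). We need estimates that are uniform in $k$ and cover the whole window, so we argue directly.

\begin{lem}\label{periodic}
If $\alpha$ is large and $\epsilon\le\kappa(\alpha)\le c_\beta-\epsilon$, then there is a nonconstant, periodic, $C^\infty$ $\alpha$-profile $\ell$ with
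\begin{equation}\label{strict}
\min_x\big((\log\ell)'(x)+1-\sigma\ell(x)\big)>0 .
\end{equation}
\end{lem}

\begin{proof}
Put $a_*=(\Delta/b)^{1/2}$. Then $c/L\le a_*\le C/L$, and by (\ref{thetaL}),
\begin{equation}\label{slope}
a_*\theta_k\le(1-\epsilon/c_\beta)^{1/2}+o(1).
\end{equation}
For real $2\pi$-periodic functions $h=\sum h_je^{ijt}$ we use the Banach algebra norm $|h|_*=\sum(1+|j|)|h_j|$. Error terms for periodic functions refer to this norm. Let
\[
\mathcal K=\{(h,a,\theta):\ |h|_*\le a_*^{5/2},\ \ a_*/2\le a\le2a_*,\ \ |\theta-\theta_k|\le\Delta\}.
\]
This set is convex. It is compact when $h$ is given the weaker norm $\sum|h_j|$.

For a point of $\mathcal K$, define
\begin{gather*}
\eta(t)=a\cos t+\beta a^2/4+h(t),\qquad\nu=\sigma p\gamma\eta_0,\\
m(t)=\exp\Big\{\frac{\sigma p\gamma}\theta\int_0^t(\eta-\eta_0)\Big\},\qquad Y=m\,N(\eta).
\end{gather*}
Then $\nu=O(\gamma)$ and $m^{\pm1}=1+O(\gamma)$. If $y(x)=\eta(\theta x)$, then $\mu(x)=e^{\nu x}m(\theta x)$. Expanding in Fourier series, we see that (\ref{lin}) holds provided that
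\begin{equation}\label{modes}
D(\nu+ij\theta)\,(m\eta)_j=Y_j\qquad\text{for all }j\in\mathbb Z .
\end{equation}
The power series of $N$ gives
\[
Y=\frac{\beta a^2}2\cos^2t+\frac{\beta^2a^3}4\cos t-\frac{\beta(\beta+1)a^3}6\cos^3t+O(a_*^{7/2}).
\]
Hence
\begin{equation}\label{Ycoef}
Y_0=\beta a^2/4+O(a_*^{7/2}),\qquad2Y_1=ba^3+O(a_*^{7/2}).
\end{equation}

We now define a map $(h,a,\theta)\mapsto(\tilde h,\tilde a,\tilde\theta)$. First put
\[
\tilde h=m^{-1}\Big(a\cos t+\sum_{j\ne\pm1}\frac{Y_j\,e^{ijt}}{D(\nu+ij\theta)}\Big)-a\cos t-\frac{\beta a^2}4 .
\]
This function is real. By Lemma \ref{symbol}(i),(ii), we have $D(\nu)=1+O(\alpha^{-1/2})$, and $|1/D(\nu+ij\theta)|\le e^{-L/3}$ for $|j|\ge2$. So $|\tilde h|_*=O(a_*^{7/2})$.

Next define the complex number $q=q(h,a,\theta)$ by
\begin{equation}\label{first}
D(\nu+i\theta)-2Y_1/a=\Delta-ba^2-R'(\theta_k)(\theta-\theta_k)+q .
\end{equation}
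We have $\zeta(\theta)=\exp\{-\Delta+R(\theta)-R(\theta_k)\}$. Thus Lemma \ref{symbol}(iii), (\ref{Rprime}) and (\ref{Ycoef}) give
\[
q=O(\alpha^{-1/2}+\Delta^2\log^2L+a_*^{5/2})=o(\Delta).
\]
Define $\tilde\theta$ and $\tilde a>0$ by
\[
\tilde\theta=\theta_k+\frac{\im q}{\im R'(\theta_k)},\qquad
b\tilde a^2=\Delta+\re q-(\tilde\theta-\theta_k)\re R'(\theta_k).
\]
Then $\tilde\theta-\theta_k=o(\Delta)$ and $\tilde a=(1+o(1))a_*$. So the map sends $\mathcal K$ into itself.

The map is continuous for the weaker norm. Indeed, that norm is also a Banach algebra norm, and the factors $1/D(\nu+ij\theta)$, $j\ne\pm1$, are continuous and uniformly bounded. By Theorem \ref{schauder} there is a fixed point.

At the fixed point, $\tilde h=h$ gives (\ref{modes}) for $j\ne\pm1$, together with $(m\eta)_{\pm1}=a/2$. The equalities $\tilde a=a$ and $\tilde\theta=\theta$ say that the right side of (\ref{first}) vanishes. This is (\ref{modes}) for $j=1$, and conjugation gives $j=-1$. Hence $\ell(x)=\gamma(1+\eta(\theta x))$ satisfies (\ref{profile}). It takes values in $[\gamma/2,2\gamma]$, and it is not constant because $\eta_1=a/2+h_1\ne0$.

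By (\ref{modes}) and Lemma \ref{symbol}(ii), the coefficients of $m\eta$ decay exponentially. So $\mu y$ is $C^\infty$. Since $\mu'=\sigma p\gamma\mu y$, the same is true of $\mu$, and therefore of $y$. Finally,
\[
|(\log\ell)'|\le\frac{\theta(a+|h|_*)}{1-\|\eta\|}=(1+o(1))\,a_*\theta_k .
\]
Now (\ref{slope}) gives (\ref{strict}), and hence also (\ref{mono}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}-(b).}]
Take $\ell$ from Lemma \ref{periodic} and put
\[
W(x)=\exp\Big\{-\sigma\int_0^x\ell\Big\},\qquad V=-\sigma W .
\]
Then $V'=\ell W$. So $V$ is an increasing diffeomorphism from $\Real$ onto $(-\infty,0)$ if $\sigma=1$, and onto $(0,\infty)$ if $\sigma=-1$. Let $F$ be the df of $V(U)$, where $U$ has df $\Lambda$. Its density is given by $f(V)=\lambda/(\ell W)$, and is positive and smooth on that half-line. By (\ref{strict}),
\[
\frac d{dx}\log f(V(x))=e^{-x}-\big((\log\ell)'(x)+1-\sigma\ell(x)\big)<0
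\]
for large $x$. In the Fr\'echet case, $Vf(V)/\overline F(V)\sim1/\ell\ge1$, so (\ref{hazard}) holds.

The change of variables that led to (\ref{It}) is now valid on the whole line. With (\ref{profile}) it gives
\begin{equation}\label{exact}
W(\log n)^p\int(nF^{n-1}f)^\beta=I_\alpha,\qquad n\ge1 .
\end{equation}
The case $n=1$ shows that $f\in L^\beta$, so $F\in\F_\sigma$. Since $W(\log n)=|F^{\leftarrow}(e^{-1/n})|$, equation (\ref{exact}) is the exact identity claimed in (b). The original constants satisfy $\log a_n=\log W(\log n)+O(1/n)$, so (\ref{scale}) gives $H_\beta(g_n)=H_\beta(g)+O(1/n)$.

It remains to exclude every domain of attraction. Let $T>0$ be a period of $\ell$, and let $n_j=\lfloor e^{jT}\rfloor$. We have $V(x+jT)=W(jT)V(x)$. Thus $M_{n_j}/W(jT)$ has the law of $V(U+\log n_j-jT)$, which converges to $F$. If $F$ belonged to a max domain of attraction, the convergence of types theorem would make $F$ itself an extreme value law. Its support is a half-line with endpoint $0$, so $F(x)=G_{\alpha'}(cx)$ for some $\alpha',c>0$. Then $W(x)=c^{-1}e^{-\sigma x/\alpha'}$ and $\ell$ is constant, a contradiction.
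\end{proof}

\appendix
\section{}

The entropies in the first lemma agree with those in Saeb (2014a, Appendix A). We keep the notation $p$, $\gamma$ and $s$ of Section 3.

\begin{lem}\label{values}
For $\re w<\beta$,
\[
\int_\Real\lambda(z)^\beta e^{wz}\,dz=\Gamma(\beta-w)\beta^{w-\beta}.
\]
Consequently $\int g^\beta=\gamma^{-p}\Gamma(s)\beta^{-s}$ whenever $s>0$.
\end{lem}

\begin{proof}
The substitution $t=\beta e^{-z}$ gives the first formula. Since $g$ is the density of $-\sigma e^{-\sigma\gamma U}$, we have $\int g^\beta=\int\lambda(z)^\beta(\gamma e^{-\sigma\gamma z})^{-p}\,dz$, which gives the second.
\end{proof}

\begin{lem}\label{twins}
\leavevmode
\begin{itemize}
\item[(i)] For every large $\alpha$ there is $\alpha'<1$ such that $F=\Phi_{\alpha'}$, with the Fr\'echet norming constants, satisfies $H_\beta(g_n)\to H_\beta(\phi_\alpha)$. This $F$ meets all conditions of $\F_{-1}$ except (\ref{hazard}).
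\item[(ii)] Let $\beta\ge2$, and use the Gumbel norming constants of Saeb (2014a), namely $b_n=F^{\leftarrow}(1-1/n)$ and $a_n=n\int_{b_n}^{r(F)}\overline F$. There is $\alpha\ge1$ such that $F(x)=1-(1-x)^\alpha$, $0\le x\le1$, satisfies $H_\beta(g_n)\to H_\beta(\lambda)$, although $F\in\D(\Psi_\alpha)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By Lemma \ref{values} and Stirling's formula, $H_\beta(\phi_\alpha)$ is continuous in $\alpha$ and tends to $-\infty$ both as $\alpha\to0$ and as $\alpha\to\infty$. So for large $\alpha$ there is $\alpha'<1$ with $H_\beta(\phi_{\alpha'})=H_\beta(\phi_\alpha)$. For $F=\Phi_{\alpha'}$ we have $a_n\sim n^{1/\alpha'}$, and (\ref{scale}) gives the claim.

(ii) Here $F\in\F_1\cap\D(\Psi_\alpha)$ and $a_n=n^{-\gamma}/(\alpha+1)$. By Lemma \ref{reduction}(i) and (\ref{scale}), $H_\beta(g_n)$ tends to
\[
h(\gamma)=\log(1+\gamma)-p^{-1}\log\big(\Gamma(\beta-p\gamma)\beta^{p\gamma-\beta}\big),
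\]
and $h(0)=H_\beta(\lambda)$. We use the classical bounds
\[
\log\beta-1/\beta<(\Gamma'/\Gamma)(\beta)<\log\beta-1/(2\beta).
\]
They give $h'(0)=1+(\Gamma'/\Gamma)(\beta)-\log\beta>0$. Next,
\[
p\,(h(1)-h(0))=\log\Gamma(\beta)-(\beta-1)\log(\beta/2).
\]
This vanishes at $\beta=2$. For $\beta\ge2$ its derivative in $\beta$ is less than $1/(2\beta)+\log2-1<0$. Thus $h(1)\le h(0)$, and $h(\gamma)=h(0)$ for some $\gamma\in(0,1]$.
\end{proof}

\section{}

\begin{thm}\label{vonmises}(Propositions 1.15 and 1.16, Resnick (1987))
Let $F$ have a density $f$ that is positive and nonincreasing near $r(F)$. If $F\in\D(\Phi_\alpha)$, then $xf(x)/\overline F(x)\to\alpha$ as $x\to\infty$. If $F\in\D(\Psi_\alpha)$, then $(r(F)-x)f(x)/\overline F(x)\to\alpha$ as $x\uparrow r(F)$.
\end{thm}

\begin{thm}\label{stirling}(Stirling's formula)
As $|\xi|\to\infty$, uniformly for $a$ in compact subsets of $(0,\infty)$,
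\begin{gather*}
|\Gamma(a+i\xi)|\sim\sqrt{2\pi}\,|\xi|^{a-1/2}e^{-\pi|\xi|/2},\\
(\Gamma'/\Gamma)(a+i\xi)=\log(i\xi)+O(1/|\xi|),\qquad(\Gamma'/\Gamma)'(a+i\xi)=O(1/|\xi|).
\end{gather*}
\end{thm}

\begin{thm}\label{carlson}(Carlson--Beurling inequality)
Let $m$ be locally absolutely continuous, with $m,m'\in L^2(\Real)$. Then $m(\xi)=\int\varphi(z)e^{i\xi z}\,dz$ for an integrable function $\varphi$, and
\[
\int|\varphi|\le\big(\|m\|_{L^2}\|m'\|_{L^2}\big)^{1/2}.
\]
\end{thm}

\begin{thm}\label{schauder}(Schauder's theorem)
A continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point.
\end{thm}

\end{document}
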